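# The risk of k-NN regression has no spurious minima: oracle-optimal early stopping without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule that stops searching over $k$ can compete with the best $k$-NN estimator only if the risk does not descend again in the unexplored range. We prove that no significant second descent exists, whatever the regression function, when the covariates have a positive Lipschitz density on $[0,1]^d$. We first determine the risk up to constants for every square-integrable regression function, every sample size and every $k$. We then show that any $k$ that minimizes the risk over $\{1,\dots,Lk\}$ is globally optimal up to a factor $1+CL^{-c}$. Consequently, scanning $k$ upward and stopping with patience gives an asymptotically exact oracle inequality in the population norm for every bounded measurable regression function. The rule needs neither hold-out data nor the noise level, and it inspects at most $L$ times as many neighbors as the estimator it returns. The condition on the design is sharp on the Hölder scale: for every exponent below one, a local minimum can be worse than the oracle by a power of $n$, even for the regression function $\cos(\pi x)$.

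## 1 Introduction

The risk of the $k$-NN estimator is usually drawn as a U-shaped function of $k$, with a falling variance and a rising bias. The variance does equal $\sigma^2/k$, but the bias need not be monotone (Curth, 2024). Classical theory bounds it from above on smoothness classes (Györfi et al., 2002; Biau and Devroye, 2015), or expands it for a fixed smooth function as $k/n\to0$ (Mack, 1981). Neither approach describes the whole risk curve of a given function.

This gap is the main obstacle to early stopping. Averyanov and Celisse (2020) proposed to choose $k$ by the minimum discrepancy principle, so that only part of the family of estimators is computed. Their bound compares the result with the point where bias and variance balance. They identify the minimum of the risk as the desired benchmark. They also note that the bias may behave arbitrarily, and that relating the two benchmarks appears to require smoothness of the regression function. We show that, in the random design setting, it requires regularity of the design instead.

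**Contribution.** For a positive Lipschitz density on the cube, and with no smoothness of the regression function, we prove three results.

1. The bias is equivalent, at every $k$ and $n$, to an explicit functional of the cosine coefficients of the regression function (Theorem 1).
2. The balance point is within a constant of the oracle, and a minimum over a window of ratio $L$ is within a factor $1+CL^{-c}$ of the oracle (Theorem 2).
3. A stopping rule that monitors only the empirical risk attains this factor, with a remainder that is negligible for every non-constant regression function (Theorem 3).

We also construct designs for which the second conclusion fails by a power of $n$ (Theorem 4). To our knowledge, guarantees relative to the best $k$ were previously available only for procedures that search the whole range.

**Outline of the paper.** Section 2 gives the model and assumptions. Section 3 defines the estimator, reviews earlier work and introduces the rule. Section 4 states the positive results, Section 5 gives the counterexamples, and Section 6 concludes. Complete proofs are in the supplementary material.

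## 2 Statistical model, main assumptions, and notation

We observe $n\ge2$ pairs
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with law $\mu$ on $\Omega=[0,1]^d$. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates.

**Assumption 1 (Regular design).** The law $\mu$ has a $\Lambda$-Lipschitz density $\rho$ with $\Lambda^{-1}\le\rho\le\Lambda$.

**Assumption 2 (Bounded signal, positive noise).** The function $f^*$ is measurable, $|f^*|\le\mathcal M$, and $\sigma>0$.

**Notation.** We write $\|\cdot\|_2$ for the norm of $L_2(\mu)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Omega,dx)$. The two norms are equivalent. The Euclidean norm is $|\cdot|$, and $\mathcal B(x,r)$ is a closed ball.

Positive constants $c,C$ depend only on $d$ and $\Lambda$, and also on $\mathcal M$ and $\sigma$ when Assumption 2 is in force. We write $A\asymp B$ if $cB\le A\le CB$.

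Let $e_m(x)\propto\prod_i\cos(\pi m_ix_i)$, $m\in\{0,1,\dots\}^d$, be the orthonormal cosine basis of $L_2(\Omega,dx)$. For $q=1,2$, define the seminorms
$$K_q(f,h)=\Big(\sum_m\min(1,h|m|)^{2q}\langle f,e_m\rangle^2\Big)^{1/2}.$$
They are nondecreasing in $h$, satisfy $K_2\le K_1$ and $K_1^2\le K_2\|f\|$, and obey
$$\min(1,t)^qK_q(f,h)\le K_q(f,th)\le\max(1,t)^qK_q(f,h).\tag{1}$$

## 3 k-NN estimator and patience stopping rule

### 3.1 k-NN regression estimator

Let $\mathcal N_k(x)$ index the $k$ covariates closest to $x$, and put $f^k(x)=k^{-1}\sum_{j\in\mathcal N_k(x)}Y_j$. Ties have probability zero. The risk and the oracle risk are
$$\mathrm{MSE}(k)=\mathbb E\|f^k-f^*\|_2^2=B^2(k)+\frac{\sigma^2}{k},\qquad \mathrm{MSE}_*=\min_{1\le k\le n}\mathrm{MSE}(k).$$
Here the squared bias $B^2(k)$ is the risk with noiseless responses.

Let $R_k=n^{-1}\sum_i(Y_i-f^k(X_i))^2$ be the empirical risk. For $k\le n-1$, set
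$$\mathrm{CV}(k)=(1+1/k)^2R_{k+1}.$$
Each $X_i$ is its own nearest neighbor, so this is exactly the leave-one-out error of $f^k$ (Kanagawa, 2024).

### 3.2 Related work

**Exhaustive selection.** Li (1987) proved asymptotic optimality of cross-validation for nearest neighbors. Arlot and Bach (2009) and Azadkia (2019) gave non-asymptotic fixed design guarantees. These methods evaluate every candidate, so the shape of the risk curve plays no role in their analysis. Kpotufe (2011) selects $k$ locally under a Lipschitz condition, and Györfi et al. (2026) study consistency in metric spaces.

**Early stopping.** Blanchard, Hoffmann and Reiß (2018) and Celisse and Wahl (2021) analyze the discrepancy principle for spectral filters, whose bias is monotone by construction. For $k$-NN, Averyanov and Celisse (2020) scan downward from $k=n$. Their bound has a remainder of order $\sqrt{\log n/n}$ and a term due to noise estimation, and yields the Lipschitz minimax rate for $d>2$. Stopping with patience is a familiar heuristic in neural network training (Prechelt, 1998).

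**Shape of risk curves.** Cross-validation curves can have several local minima, both in density estimation (Hall and Marron, 1991) and in ridge regression. For the latter, Stephenson et al. (2021) prove quasiconvexity under conditions that include a nearly flat design spectrum.

**Strong converse inequalities.** Ditzian and Ivanov (1993) developed the theory of equivalences between an approximation error at a single scale and a $K$-functional. Such equivalences are known for translation-invariant averages (Ditzian and Runovskii, 1999; Ditzian and Prymak, 2010), where the $L_2$ case follows from Plancherel's identity. The averaging operator behind $k$-NN is neither translation invariant nor self-adjoint, since its radius depends on the density and on the boundary. We control it through the invariant law of the associated random walk. Hashimoto, Sun and Jaakkola (2014) studied the limit of that law on nearest neighbor graphs under an equicontinuity hypothesis.

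### 3.3 Bias-variance trade-off and the patience rule

The balance point is
$$k^*=\min\{k:B^2(k)\ge\sigma^2/k\},$$
with $k^*=n$ if the set is empty. This is the random design version of the reference rule of Averyanov and Celisse, without their correction for noise estimation.

**Definition.** Let $L\ge2$. An index $k$ is an *$L$-local minimum* of a function $F$ on $\{1,\dots,N\}$ if $F(k)\le F(j)$ for all $j\le\min(Lk,N)$.

Our rule is
$$\hat k=\text{the smallest }L\text{-local minimum of }\mathrm{CV}.$$
One increases $k$ from $1$, records the best index so far, and stops once that index has remained unbeaten up to $L$ times its value.

At most $L\hat k$ neighbors of each point are needed. Moreover, $\hat k$ never exceeds the index chosen by exhaustive cross-validation, because a global minimum is an $L$-local minimum. In fixed dimension, the $K$ nearest neighbors of all points can be found in time $O(n\log n+nK)$ (Callahan and Kosaraju, 1995). Doubling $K$ therefore computes $\hat k$ in time $O(nL\hat k\log n)$.

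## 4 Theoretical optimality results

The first theorem gives the order of the entire bias curve.

**Theorem 1 (Two-sided bound on the bias).** Under Assumption 1, for every $f^*\in L_2(\mu)$ and all $1\le k\le n$,
$$B^2(k)\asymp K_2(f^*,h_k)^2+\frac1kK_1(f^*,h_k)^2,\qquad h_k=(k/n)^{1/d}.$$

*Sketch of proof.* The bias is a mixture of errors of the operators $P_p$ that average over balls of probability $p$. The difficult part is the lower bound $\|f-P_pf\|\ge cK_2(f,p^{1/d})$, which says that a rough function cannot be nearly reproduced by its averages at one particular scale.

We show that $P_p$ has an invariant density bounded above and below, uniformly in $p$ and up to the corners of the cube. The resulting energy identity controls high frequencies. On intermediate frequencies $I-P_p$ is close to a multiple of the Laplacian, and a finite-dimensional Galerkin equation joins the two ranges. The full proof is in Appendices C and D.

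**Theorem 2 (No spurious minima).** Under Assumptions 1 and 2, the following hold.

(a) For all $k\le k'\le n$,
$$B^2(k)\le CB^2(k')+\frac{\sigma^2}{4k}.\tag{2}$$
Moreover, $\mathrm{MSE}(k^*)\le C\,\mathrm{MSE}_*$.

(b) For every $L\ge2$, every $L$-local minimum $k$ of $\mathrm{MSE}$ satisfies
$$\mathrm{MSE}(k)\le(1+CL^{-c})\,\mathrm{MSE}_*.$$

**Theorem 3 (Oracle inequality in the population norm).** Under Assumptions 1 and 2, let $\xi=(\log n)^2/n$. With probability at least $1-n^{-2}$, for every $L\ge2$,
$$\|f^{\hat k}-f^*\|_2^2\le\underbrace{(1+CL^{-c})\,\mathrm{MSE}_*}_{\text{main term}}+\underbrace{C\big(\sqrt{\xi\,\mathrm{MSE}_*}+\xi\big)}_{\text{remainder}}.$$
The same bound holds for $\mathrm{MSE}(\hat k)$.

These two theorems are proved in Appendices E and F. We make three comments.

First, the benchmark includes the estimators that the rule never computes. The bounds are uniform over all measurable functions bounded by $\mathcal M$.

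Second, the leading constant in Theorem 2(b) does not follow from Theorem 1, which loses constant factors. It needs a separate almost-orthogonality argument across scales.

Third, no unknown quantity enters the rule. The choice $L=2$ gives the oracle risk up to a constant, and any $L\to\infty$ gives leading constant one.

**Example.** Under Assumption 2, Theorem 1 gives $\mathrm{MSE}(k)\asymp K_2(f^*,h_k)^2+1/k$.

For a Lipschitz function, $K_2(f^*,h)\le h\|\nabla f^*\|$. Hence the rule with $L=2$ attains the minimax rate $n^{-2/(2+d)}$ in every dimension.

If $K_2(f^*,h)\asymp h^s$ for some $0<s\le2$, then $\mathrm{MSE}_*\asymp n^{-2s/(2s+d)}$. With high probability $\hat k\asymp n^{2s/(2s+d)}$, so the rule with $L=2$ inspects as many neighbors as the oracle uses, up to a constant. For instance, $f^*(x)=x_1$ has $s=3/2$, because of boundary bias.

**Corollary (Asymptotic optimality for every function).** Suppose that Assumptions 1 and 2 hold and that $f^*$ is not almost everywhere constant. If $L=L_n\to\infty$, however slowly, then
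$$\|f^{\hat k}-f^*\|_2^2\,/\,\mathrm{MSE}_*\to1\quad\text{almost surely}.$$

## 5 Designs with a second descent

Smoothness of the regression function cannot replace Assumption 1.

**Theorem 4.** Let $d=1$ and $\sigma=1$. In each case below there is $c>0$ such that, for all large admissible $n$, the risk has a $cn^\kappa$-local minimum $k$ with $\mathrm{MSE}(k)\ge cn^\kappa\,\mathrm{MSE}_*$.

(a) *Hölder densities.* Let $\alpha\in[1/2,1)$, $\kappa=2(1-\alpha)/25$, and $n=N^5$ with $N$ an integer. Take
$$f^*(x)=\cos(\pi x),\qquad\rho(x)=1+\tfrac12N^{-\alpha}\cos(2\pi Nx).$$

(b) *Disconnected support.* Let $\kappa=1/4$, and let $\mu$ be uniform on $[-3,-2]\cup[-\frac14,\frac14]\cup[2,3]$. Take $f^*(x)$ equal to $-1$, $2x$ and $1$ on these three intervals.

The densities in (a) lie between $1/2$ and $3/2$ and have uniformly bounded $\alpha$-Hölder norms. Thus the Lipschitz condition in Theorem 2 cannot be weakened to any smaller Hölder exponent. In (b) the distribution is fixed, and the second descent reaches the rate $1/n$ at $k\approx2n/5$. The proof is in Appendix G.

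## 6 Conclusion

Under a regular design, the U-shaped picture of the $k$-NN risk is correct up to constants for every regression function. Minima over wide windows are nearly global, so early stopping loses asymptotically nothing against an exhaustive search. A second descent of polynomial depth is possible, but only when the design violates Assumption 1.

Our proofs use the reflection symmetry of the cube, and we have not tracked how the constants depend on $d$. It remains open which other supports have the same property, and whether it holds for unbounded designs such as the Gaussian.

# Supplementary material

Appendix A introduces the averaging operator, and Appendix B collects elementary estimates. Appendix C bounds the invariant density. Appendices D to G prove Theorems 1 to 4 in order. Assumption 1 is in force in Appendices A to F.

## A Main quantities and notation

Fix $p\in(0,1]$ and put $h=p^{1/d}$. For $x\in\Omega$, let $r(x)$ be the smallest radius with $\mu(\mathcal B(x,r(x)))=p$, and let $S_x=\mathcal B(x,r(x))\cap\Omega$. Define
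$$P(x,y)=p^{-1}\rho(y)\mathbb 1\{y\in S_x\},\qquad Pf(x)=\int P(x,y)f(y)\,dy,\qquad Q=I-P.$$
We write $P_p,Q_p$ when the scale matters. Put
$$\beta(p)=\|Q_pf^*\|_2^2,\qquad\mathcal E_p(f)=\iint(f(y)-f(x))^2P(x,y)\,dy\,\mu(dx).$$
Jensen's inequality gives $\beta(p)\le\mathcal E_p(f^*)$.

The function $r$ is 1-Lipschitz, and $c_0h\le r\le C_0h$ for two constants that we now fix. Therefore, on $\Omega\times\Omega$,
$$ch^{-d}\mathbb 1\{|x-y|\le c_0h\}\le P(x,y)\le Ch^{-d}\mathbb 1\{|x-y|\le C_0h\}.\tag{3}$$
In particular $\|Pf\|\le C\|f\|$. The set $S_x\triangle S_{x'}$ lies within distance $2|x-x'|$ of the sphere of radius $r(x)$ about $x$, and has volume at most $Ch^d$. Hence
$$\mathrm{vol}(S_x\triangle S_{x'})\le Ch^{d-1}|x-x'|.\tag{4}$$
By the Cauchy–Schwarz inequality,
$$|Pw(x)-Pw(x')|^2\le\frac{C|x-x'|}{h^{d+1}}\int_{\Omega\cap\mathcal B(x,\,C_0h+|x-x'|)}w^2.\tag{5}$$

Let $\chi$ be the indicator of the points of $\Omega$ within distance $C_0h$ of the boundary. With $v_d$ the volume of the unit ball, define the drift and diffusion coefficient
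$$b(x)=\int P(x,y)(y-x)\,dy,\qquad a(x)=\frac{(v_d\rho(x))^{-2/d}}{2(d+2)}\asymp1.$$

Let $\Gamma$ be the group generated by reflections in the faces of $\Omega$. For $x,y\in\Omega$ and $\gamma\in\Gamma$, we have $|\gamma x-y|\ge|x-y|$. A function on $\mathbb R^d$ is *symmetric* if it is $\Gamma$-invariant. A smooth symmetric $u$ has $\partial_iu=0$ on $\{x_i=0\}$ and on $\{x_i=1\}$. Set
$$D_ju(x)=\sup_{|y-x|\le2C_0h}|\nabla^ju(y)|.$$
A function has *degree at most $N$* if it is a combination of the $e_m$ with $|m|\le N$. Such a function is symmetric, and $\|\nabla^ju\|^2=\sum_m(\pi|m|)^{2j}\langle u,e_m\rangle^2$.

## B Auxiliary lemmas

The first lemma is the classical conditioning on the $(k+1)$-th neighbor. It holds for any design with a density.

**Lemma 1.** Let $U_k\sim\mathrm{Beta}(k+1,n-k)$ for $k<n$, and let $U_n=1$. Then
$$B^2(k)=\mathbb E\Big[\Big(1-\frac1k\Big)\beta(U_k)+\frac1k\mathcal E_{U_k}(f^*)\Big]\ge\mathbb E\beta(U_k).\tag{6}$$
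The variable $T_k=nU_k/k$ satisfies
$$\mathbb ET_k^4\le120,\qquad\mathbb E(T_k-1)^2\le3/k,\qquad\mathbb P(1/2\le T_k\le8)\ge1/4.$$

*Proof.* Fix $x$ and $k<n$. The mass of the ball about $x$ that reaches the $(k+1)$-th neighbor has the law of $U_k$. Given that this mass is $p$, the $k$ nearest covariates, listed in random order, are i.i.d. with density $P_p(x,\cdot)$. For $k=n$ the same is true with $p=1$. Expanding the square gives (6).

The two moment bounds follow from the Beta moment formulas. The last bound follows from Markov's inequality, since $\mathbb ET_k^{-1}=1$ and $\mathbb ET_k\le2$. ∎

**Lemma 2 (Taylor estimates).** Let $u$ be smooth and symmetric. On $\Omega$,
$$|Qu|\le Ch^2(D_1u+D_2u),\tag{7}$$
$$|Qu+h^2a\Delta u|\le Ch^2\big(D_1u+(h+\chi)D_2u+hD_3u\big).\tag{8}$$
For $x,x'\in\Omega$ with $|x-x'|\le C_0h$,
$$|Qu(x)-Qu(x')|\le Ch|x-x'|\,(D_1u+D_2u)(x).\tag{9}$$

*Proof.* Since $\rho$ is Lipschitz,
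$$b_i(x)=\frac{\rho(x)}p\int_{S_x}(y_i-x_i)\,dy+O(h^2).\tag{10}$$
If $C_0h<x_i<1-C_0h$, the integral vanishes by symmetry in the $i$-th coordinate. Otherwise $|b_i|\le C_0h$ and $|\partial_iu(x)|\le C_0hD_2u(x)$. Thus $|b\cdot\nabla u|\le Ch^2(D_1u+\chi D_2u)$. A first-order Taylor expansion gives (7), and also (8) where $\chi=1$.

Where $\chi=0$, the set $S_x$ is a full ball and $v_d\rho(x)r(x)^d=p(1+O(h))$. Hence
$$\int P(x,y)(y-x)(y-x)^\top dy=2h^2a(x)I_d+O(h^3),$$
and a second-order expansion gives (8).

For (9), let $\mathcal I=\{i:2C_0h<x_i<1-2C_0h\}$, and put
$$v(y)=u(y)-u(x)-\sum_{i\in\mathcal I}\partial_iu(x)(y_i-x_i).$$
On $\mathcal B(x,2C_0h)$ we have $|\nabla v|\le ChD_2u(x)$ and $|v|\le Ch^2D_2u(x)$. By (4),
$$|Qv(x)-Qv(x')|\le Ch|x-x'|D_2u(x).$$
It remains to treat $Q(u-v)=-\sum_{i\in\mathcal I}\partial_iu(x)b_i$. For $i\in\mathcal I$ and $z\in\{x,x'\}$, symmetry gives
$$b_i(z)=p^{-1}\int_{S_z}(y_i-z_i)(\rho(y)-\rho(x))\,dy.$$
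The integrand is $O(h^2)$, and it changes by $O(h|x-x'|)$ when $z$ moves from $x$ to $x'$. By (4), $|b_i(x)-b_i(x')|\le Ch|x-x'|$. ∎

**Lemma 3.**

(a) If $h\le s\le1$ and $u$ has degree at most $1/s$, then for $j\le3$,
$$\|D_ju\|\le C\|\nabla^ju\|,\qquad\|\chi D_ju\|\le C\sqrt{h/s}\,\|\nabla^ju\|.$$

(b) For every $f\in L_2$, $\mathcal E_p(f)\asymp K_1(f,h)^2$.

*Proof.* (a) The rescaled Sobolev inequality gives
$$D_ju(x)^2\le Cs^{-d}\int_{\mathcal B(x,2C_0s)}\sum_{i=0}^ds^{2i}|\nabla^{i+j}u|^2.$$
Integrate over $x\in\Omega$, and use periodicity and $s^i\|\nabla^{i+j}u\|\le\pi^i\|\nabla^ju\|$. For the second bound, note also that $\{\chi=1\}$ meets any ball of radius $2C_0s$ in volume at most $Chs^{d-1}$.

(b) Extend $f$ symmetrically, and let $t\le C_0$. For $x,y\in\Omega$, the number of $\gamma\in\Gamma$ with $|\gamma y-x|\le t$ lies between $\mathbb 1\{|x-y|\le t\}$ and $C\mathbb 1\{|x-y|\le t\}$. By Parseval's identity,
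$$\begin{aligned}\iint_{\Omega^2,\ |x-y|\le t}(f(y)-f(x))^2&\asymp\int_{|z|\le t}\int_\Omega(f(x+z)-f(x))^2dx\,dz\\&=2\sum_m\langle f,e_m\rangle^2\int_{|z|\le t}\big(1-\cos(\pi m\cdot z)\big)dz\asymp t^dK_1(f,t)^2.\end{aligned}$$
Apply this with $t=c_0h$ and $t=C_0h$, and use (1) and (3). ∎

## C Control of the invariant density

**Lemma 4.** The kernel $P$ has an invariant probability measure whose density $\nu$ satisfies $c\le\nu\le C$, uniformly in $p$.

*Proof.* By (5), $P$ preserves continuity, so the Krylov–Bogolyubov theorem provides an invariant probability $\nu$. Its density is $\nu(y)=\int P(x,y)\nu(dx)$. For every $T>0$ and $y\in\Omega$,
$$c_Th^{-d}\nu(\mathcal B(y,Th))\le\nu(y)\le Ch^{-d}\nu(\mathcal B(y,C_0h)).\tag{11}$$
The upper bound follows from (3). For the lower bound, let $|x-y|\le Th$, and divide the segment from $x$ to $y$ into $N=\lceil3T/c_0\rceil$ equal pieces. Restrict the intermediate states to lie within $c_0h/3$ of the division points. Then (3) gives $P^N(x,y)\ge c_Th^{-d}$, and we integrate against $\nu(dx)$.

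If $4C_0h\ge1/4$, then (11) proves the lemma. Assume from now on that $s_0:=4C_0h<1/4$, and let $s\in[s_0,1/4]$. We follow a local average of $\nu$ from scale $1/4$ down to scale $s_0$.

**Step 1: test functions.** Put $[z]=\sqrt{1+|z|^2}$, $\phi(z)=e^{-[z]}$ and $\psi(z)=(1+[z])e^{-[z]}$. Then $\nabla\psi=-z\phi$ and $|\nabla\log\psi|\le1$, and $|\nabla^j\psi|\le C\psi$ for $j\le3$. For $y\in\mathbb R^d$, define the symmetric functions
$$\Phi(x)=s^{-d}\sum_{\gamma\in\Gamma}\phi\Big(\frac{\gamma x-y}s\Big),\qquad\Psi(x)=s^{-d}\sum_{\gamma\in\Gamma}\psi\Big(\frac{\gamma x-y}s\Big).$$
They satisfy $s\,\partial_s\Phi=s^2\Delta\Psi$ and $D_j\Psi\le Cs^{-j}\Psi$. Let
$$F(s,y)=\int a\Phi\,d\nu,\qquad\bar F(s)=\sup_yF(s,y).$$
Note that $F(1/4,y)\asymp1$. Invariance gives $\int Q\Psi\,d\nu=0$, so (8) yields
$$|s\,\partial_sF|\le C\Big(s+\frac hs\Big)\int\Psi\,d\nu+C\int\chi\Psi\,d\nu.\tag{12}$$

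**Step 2: the boundary layer has little mass.** We claim that
$$\int\chi\Psi\,d\nu\le\frac{Ch}s\int\Psi\,d\nu.\tag{13}$$
It suffices to treat the face $x_1=0$. Define $\zeta=\zeta(x_1)$ by $\zeta(0)=0$ and the following derivative: $\zeta'$ rises linearly from $0$ to $1$ on $[0,2C_0h]$, falls linearly to $0$ on $[2C_0h,s]$, and vanishes afterwards. Then $0\le\zeta\le s$ and $\zeta''\ge-2/s$. On the first interval, $\zeta''=1/(2C_0h)$.

If $x_1\le1/4$, then $S_x$ does not reach the face $x_1=1$, so the integral in (10) is nonnegative for $i=1$. Hence $\zeta'b_1\ge-Ch^2$ everywhere. Also $\int P(x,x')(x_1'-x_1)^2dx'\asymp h^2$ by (3). Taylor's formula therefore gives
$$-Q\zeta\ge ch\,\mathbb 1\{x_1\le C_0h\}-Ch^2/s.$$
Next,
$$-Q(\zeta\Psi)=-\Psi Q\zeta-\zeta Q\Psi+\int P(x,x')\big(\zeta(x')-\zeta(x)\big)\big(\Psi(x')-\Psi(x)\big)\,dx'.$$
The last two terms are at most $Ch^2\Psi/s$ in absolute value, by (7) and the bounds on $D_j\Psi$. The left side has $\nu$-integral zero, which proves (13).

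**Step 3: a differential inequality.** Let $T\ge1$. If $[z]>T$, then
$$\psi(z)\le Ce^{-T/2}e^{-|z|/4}\le Ce^{-T/2}\int e^{-|z'|/4}\phi(z-z')\,dz'.$$
Thus the terms with $[(\gamma x-y)/s]>T$ contribute at most $Ce^{-T/2}\bar F(s)$ to $\int\Psi\,d\nu$. The same holds for their contribution to $F(s,y)$, since $\phi\le\psi$. In the other terms, $\psi\le2T\phi$. Combining this with (12) and (13), we obtain
$$|\partial_sF(s,y)|\le C\Big(1+\frac h{s^2}\Big)\Big(TF(s,y)+e^{-T/2}\bar F(s)\Big)\qquad\text{for all }T\ge1.\tag{14}$$
The integral of $1+h/s^2$ over $[s_0,1/4]$ is bounded uniformly in $h$.

**Step 4: conclusion.** Take $T=1$ in (14) and integrate downward from $1/4$. Gronwall's lemma gives $\bar F\le C_1$ on $[s_0,1/4]$.

Now put $G=\log(eC_1/F)\ge1$ and take $T=2G$. Then (14) gives $|\partial_s\log G|\le C(1+h/s^2)$. Hence $G$ is bounded, and $F(s_0,y)\asymp1$.

For $y\in\Omega$, the upper bound on $F(s_0,y)$ gives $\nu(\mathcal B(y,C_0h))\le Ch^d$. For the converse, choose a constant $T$ so large that the tail terms of Step 3 make up at most half of $F(s_0,y)$. The remaining terms have $|x-y|\le Ts_0$, and $\Phi\le Cs_0^{-d}$. Thus $\nu(\mathcal B(y,Ts_0))\ge ch^d$. The lemma follows from (11). ∎

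## D Converse inequality for the bias term and proof of Theorem 1

**Proposition 5.** For all $p\in(0,1]$ and $f\in L_2$, we have $\|Q_pf\|\asymp K_2(f,h)$.

*Proof.* We omit $h$ from $K_q(\cdot,h)$.

**Upper bound.** Write $f=u+w$, where $u$ is the part of degree at most $1/h$. Then
$$h^2\|\Delta u\|+\|w\|\asymp K_2(f).\tag{15}$$
By (7) and Lemma 3(a), $\|Qu\|\le Ch^2\|\Delta u\|$. Also $\|Qw\|\le C\|w\|$.

**Lower bound.** By invariance, Lemma 4 and Lemma 3(b), every $w\in L_2$ satisfies
$$\langle\nu Qw,w\rangle=\frac12\iint(w(y)-w(x))^2P(x,y)\nu(x)\,dy\,dx\asymp K_1(w)^2.\tag{16}$$

Let $J\ge1$ be a constant to be chosen. Let $\mathcal V=\mathrm{span}\{e_m:J\le|m|\le1/(Jh)\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. If $\mathcal V\ne\{0\}$, then $h\le J^{-2}$. For $u\in\mathcal V$, (8) and Lemma 3(a) with $s=Jh$ give
$$\|Qu+h^2a\Delta u\|\le C(J^{-1}+h+J^{-1/2})\,h^2\|\Delta u\|\le CJ^{-1/2}h^2\|\Delta u\|.$$
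Since $a\asymp1$ and $\nu\asymp1$, we can fix $J$ so that
$$\langle\nu Qu,-\Delta u\rangle\ge ch^2\|\Delta u\|^2\qquad(u\in\mathcal V).\tag{17}$$

Constants affect neither $Qf$ nor $K_2(f)$, so assume $\langle f,1\rangle=0$. We split $f$ into three pieces.

*Lowest frequencies.* By (16), $h^2\|f\|^2\le K_1(f)^2\le C\|Qf\|\|f\|$. Let $f_0$ be the part of $f$ with $|m|<J$. Then
$$K_2(f_0)\le J^2h^2\|f\|\le C\|Qf\|.$$
By the upper bound already proved, $f_1=f-f_0$ satisfies $\|Qf_1\|\le C\|Qf\|$.

*Intermediate frequencies.* Since $\Delta\mathcal V=\mathcal V$, inequality (17) shows that $u\mapsto\Pi(\nu Qu)$ is injective on $\mathcal V$, and hence bijective. Choose $u\in\mathcal V$ with
$$\Pi(\nu Qu)=\Pi(\nu Qf_1).$$
Testing this equation against $-\Delta u$ and using (17) gives $K_2(u)\le h^2\|\Delta u\|\le C\|Qf\|$.

*Remainder.* The function $w=f_1-u$ satisfies $\|Qw\|\le C\|Qf\|$ and $\Pi(\nu Qw)=0$. All frequencies of $w-\Pi w$ exceed $1/(Jh)$, so $\|w-\Pi w\|\le JK_1(w)$. By (16),
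$$K_1(w)^2\le C\langle\nu Qw,\,w-\Pi w\rangle\le C\|Qf\|K_1(w).$$
Thus $K_2(w)\le K_1(w)\le C\|Qf\|$. Adding the bounds for $f_0$, $u$ and $w$ completes the proof. ∎

*Proof of Theorem 1.* Since $\beta(p)\le\mathcal E_p(f^*)$, the expression inside the first expectation in (6) is within a factor two of $\beta(U_k)+\mathcal E_{U_k}(f^*)/k$. By Proposition 5 and Lemma 3(b),
$$B^2(k)\asymp\mathbb E\Big[K_2(f^*,T_k^{1/d}h_k)^2+\frac1kK_1(f^*,T_k^{1/d}h_k)^2\Big].$$
Now apply (1). The upper bound uses $\mathbb ET_k^4\le120$, and the lower bound uses $\mathbb P(T_k\ge1/2)\ge1/4$. ∎

## E Comparison of distant scales and proof of Theorem 2

For $p\le p'$, we use the identity
$$Q_pf=Q_pg+Q_pP_{p'}f,\qquad g=Q_{p'}f.\tag{18}$$
Lemma 6 shows that the second term is small when $p\ll p'$. Lemma 7 finds a scale at which the first term is barely larger than $g$.

**Lemma 6.** For $p\le p'$, we have $\|Q_pP_{p'}f\|\le C(p/p')^{1/(2d)}\|Q_{p'}f\|$.

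*Proof.* Let $H=(p')^{1/d}$, and split $f=u+w$ at degree $1/H$. By (15) and Proposition 5, $H^2\|\Delta u\|+\|w\|\le C\|Q_{p'}f\|$. Write $P_{p'}f=u-Q_{p'}u+P_{p'}w$. Then
$$\|Q_pu\|\le Ch^2\|\Delta u\|,\qquad\|Q_pQ_{p'}u\|\le ChH\|\Delta u\|,\qquad\|Q_pP_{p'}w\|\le C\sqrt{h/H}\,\|w\|.$$
The first bound is Proposition 5. The second follows from (9) and Lemma 3(a), both at scale $H$. The third follows from (5) at scale $H$. ∎

The next proof compares moving averages with a dyadic martingale, a device used by Jones et al. (1998). Put $I_\ell=[2^{-\ell d-1},2^{-\ell d+2}]\cap(0,1]$.

**Lemma 7.** There is $\lambda=\lambda(d,\Lambda)\in(0,1)$ with the following property. For every $g\in L_2$, any $N$ consecutive nonnegative integers include an $\ell$ such that
$$\sup_{p\in I_\ell}\|Q_pg\|_2^2\le\frac{\|g\|_2^2}{1-\lambda^N}.$$

*Proof.* All norms and inner products in this proof refer to $L_2(\mu)$. Let $E_i$ be conditional expectation under $\mu$ on dyadic cubes of side $2^{-i}$, with $E_{-1}=0$. For $p\in I_\ell$ we have $h\asymp2^{-\ell}$, and
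$$\begin{aligned}\|QE_i\|_{\rm op}&\le C2^{-(\ell-i)/2}&&(0\le i\le\ell),\\ \|P(I-E_i)\|_{\rm op}+\|(I-E_i)P\|_{\rm op}&\le C2^{-(i-\ell)/2}&&(i\ge\ell).\end{aligned}\tag{19}$$
We justify the three bounds in turn.

- The function $QE_ig$ vanishes except within $C_0h$ of the boundaries of the cubes, which is a fraction at most $C2^{i-\ell}$ of each cube. There it is bounded by twice the maximum of $|E_ig|$ over boundedly many nearby cubes.
- Only cubes cut by the sphere of radius $r(x)$ about $x$ contribute to $P(I-E_i)g(x)$. Their total volume is at most $Ch^{d-1}2^{-i}$. Apply Cauchy–Schwarz and integrate in $x$.
- The third bound follows from (5) with $x,x'$ in the same cube.

Let $g_i=(E_i-E_{i-1})g$ and $t_i=\|g_i\|_2$, so that $\sum_it_i^2=\|g\|_2^2$. Put $Z=E_\ell-P$. By (19), $\|Zg_j\|_2\le C2^{-|j-\ell|/2}t_j$. For $i>\ell$, we also have
$$|\langle g_i,Zg_j\rangle|=|\langle g_i,(I-E_{i-1})Pg_j\rangle|\le C2^{-(i-\ell)/2}t_it_j.$$
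Taking the geometric mean of the two estimates gives, for $i>\ell$,
$$|\langle g_i,Zg_j\rangle|\le C2^{-|i-\ell|/4}2^{-|j-\ell|/4}t_it_j.$$
Expand the square of $Qg=\sum_{i>\ell}g_i+Zg$ and apply Cauchy–Schwarz. This yields
$$\sup_{p\in I_\ell}\|Q_pg\|_2^2\le\sum_{i>\ell}t_i^2+C\sum_i2^{-|i-\ell|/4}t_i^2.$$

Let $\ell_0$ be the first of the given integers. Average this inequality over all $\ell\ge\ell_0$ with weights $(1-\lambda)\lambda^{\ell-\ell_0}$, where $2^{-1/8}\le\lambda<1$. Since $\lambda^{\ell-\ell_0}\le\lambda^{(i-\ell_0)_+}2^{|i-\ell|/8}$, the resulting coefficient of $t_i^2$ is at most
$$1-\lambda^{(i-\ell_0)_+}+C(1-\lambda)\lambda^{(i-\ell_0)_+}.$$
This is at most $1$ when $\lambda$ is close enough to $1$. So the weighted average is at most $\|g\|_2^2$. The first $N$ weights sum to $1-\lambda^N$, and the claim follows. ∎

*Proof of Theorem 2(a).* Theorem 1 and $K_1^2\le\mathcal MK_2$ give
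$$B^2(k)\le CK_2(f^*,h_k)^2+\frac CkK_2(f^*,h_k)\le CK_2(f^*,h_k)^2+\frac{\sigma^2}{4k}.$$
Since $K_2(f^*,h_k)^2\le K_2(f^*,h_{k'})^2\le CB^2(k')$, this proves (2).

Now let $k'$ minimize the risk. If $k'<k^*$, then Theorem 1 and (1) give
$$\mathrm{MSE}(k^*)\le C\,\mathrm{MSE}(k^*-1)\le\frac{2C\sigma^2}{k^*-1}\le2C\,\mathrm{MSE}(k').$$
If $k'>k^*$, then $\sigma^2/k^*\le B^2(k^*)$, and (2) gives $\mathrm{MSE}(k^*)\le2B^2(k^*)\le CB^2(k')$. ∎

**Proposition 8.** Suppose Assumption 2 also holds. Let $L\ge2$ and $Lk\le k'\le n$. There is an integer $j\le Lk$ with
$$\mathrm{MSE}(j)\le(1+CL^{-c})\,\mathrm{MSE}(k')+\delta_L\frac{\sigma^2}k,\qquad\delta_L=\min(5/8,\,CL^{-c}).$$

*Proof.* By (2), $\mathrm{MSE}(2k)\le CB^2(k')+5\sigma^2/(8k)$. This settles all $L$ below any fixed constant, so we may assume that $L$ is large.

By Lemma 1, $\mathbb P(T_{k'}\ge1/2)\ge1-12/L$. Hence (6) provides $p'\ge k'/(2n)$ such that $g=Q_{p'}f^*$ satisfies
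$$\|g\|_2^2\le(1+24/L)B^2(k').$$

There are at least $c\log L$ consecutive integers $\ell\ge0$ with $L^{1/3}k\le n2^{-\ell d}\le L^{2/3}k$. Choose one of them by Lemma 7. Every $p\in I_\ell$ has $p/p'\le8L^{-1/3}\le1$. By (18) and Lemma 6,
$$\sup_{p\in I_\ell}\beta(p)\le(1+CL^{-c})B^2(k').$$

Take $j=\lceil n2^{-\ell d}\rceil$, so that $L^{1/3}k\le j\le Lk$. Lemma 1 gives $\mathbb P(U_j\notin I_\ell)\le12/j$. Since $\beta(p)\le\mathcal E_p(f^*)\le4\mathcal M^2$, formula (6) gives
$$\mathrm{MSE}(j)\le\sup_{p\in I_\ell}\beta(p)+\frac Cj\le(1+CL^{-c})B^2(k')+CL^{-1/3}\frac{\sigma^2}k.$$
For large $L$, the last coefficient $CL^{-1/3}$ is at most $5/8$. ∎

*Proof of Theorem 2(b).* Let $k'$ minimize the risk. If $k'\le Lk$, there is nothing to prove. Otherwise Proposition 8 and $\sigma^2/k\le\mathrm{MSE}(k)$ give
$$\mathrm{MSE}(k)\le\mathrm{MSE}(j)\le(1+CL^{-c})\,\mathrm{MSE}_*+\delta_L\mathrm{MSE}(k).$$
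Rearrange, using $(1-\delta_L)^{-1}\le1+3\delta_L$. ∎

## F Control of the empirical risk and proof of Theorem 3

This appendix uses three standard results.

- **Stone's lemma** (Györfi et al., 2002, Corollary 6.1). Almost surely, each covariate is among the $k$ nearest neighbors of at most $C(d)k$ others.
- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For a fixed matrix $M$, with probability at least $1-2e^{-t}$,
$$|\varepsilon^\top M\varepsilon-\sigma^2\mathrm{tr}M|\le C\sigma^2\big(\sqrt t\,\|M\|_F+t\|M\|_{\rm op}\big).$$
- **Modified logarithmic Sobolev inequality** (Boucheron et al., 2013, Theorem 6.6). Let $Z$ be a bounded function of independent variables, and let $Z_j$ be any function of all but the $j$-th. With $\varphi(x)=e^x-x-1$, for all real $\theta$,
$$\mathrm{Ent}(e^{\theta Z})\le\sum_j\mathbb E\big[e^{\theta Z}\varphi(-\theta(Z-Z_j))\big].$$

We need the following consequence of the last result. If $Z\ge0$, $|Z-Z_j|\le A$ and $\sum_j(Z-Z_j)^2\le AZ$, then with probability at least $1-2e^{-t}$,
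$$|Z-\mathbb EZ|\le C\big(\sqrt{At\,\mathbb EZ}+At\big).\tag{20}$$
Indeed, $\varphi(x)\le x^2$ on $[-1,1]$. So $G(\theta)=\log\mathbb Ee^{\theta Z}$ satisfies $(G/\theta)'\le AG'$ for $0<|\theta|\le1/(2A)$. Integrating gives $G(\theta)\le\theta\,\mathbb EZ/(1-A\theta)$ for both signs of $\theta$. Hence $G(\theta)-\theta\,\mathbb EZ\le2A\theta^2\,\mathbb EZ$, and Chernoff's bound gives (20).

**Lemma 9.** Suppose Assumption 2 also holds. With probability at least $1-n^{-2}$, for all $k\le n-1$, each of
$$\mathrm{CV}(k)-n^{-1}|\varepsilon|^2\qquad\text{and}\qquad\|f^k-f^*\|_2^2$$
differs from $\mathrm{MSE}(k)$ by at most $C(\sqrt{\xi\,\mathrm{MSE}(k)}+\xi)$.

*Proof.* Fix $k$, and let $t$ be a large constant times $\log n$. Each estimate below fails with probability at most $Cne^{-t}$, so a union bound over $k$ finishes the proof. Call an error *admissible* if it has the size stated in the lemma.

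**Leave-one-out bias.** Let $\mathcal N(i)$ index the $k$ nearest neighbors of $X_i$ other than itself, and put
$$w_i=\frac1k\sum_{j\in\mathcal N(i)}\big(f^*(X_j)-f^*(X_i)\big).$$
Deleting one observation changes a noiseless prediction at a fixed point with probability at most $k/n$, and by at most $C/k$. Hence $\mathbb Ew_i^2=B^2(k)+O(1/n)$.

Set $Z=n/k+\sum_iw_i^2$. Define $Z_j$ by recomputing the sum without $X_j$. If $k=n-1$, the missing neighbor is simply omitted. Then
$$|Z-Z_j|\le w_j^2+\frac Ck\sum_{i:\,j\in\mathcal N(i)}\big(|w_i|+1/k\big).$$
By Stone's lemma and Cauchy–Schwarz, $|Z-Z_j|\le C$ and $\sum_j(Z-Z_j)^2\le CZ$. By (20), $n^{-1}|w|^2-B^2(k)$ is admissible.

**Population bias.** Partition $\Omega$ into congruent cubes, with $\max(1,\lfloor(n/(8\Lambda kt))^{1/d}\rfloor)$ cubes per side. Their diameter $r_*$ satisfies $r_*^d\le Ckt/n$. By Chernoff's bound, the event $\mathcal A$ that every cube contains at least $k$ covariates has probability at least $1-ne^{-t}$. Define
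$$v(x)=\frac1k\sum_{j\in\mathcal N_k(x)}\big(f^*(X_j)-f^*(x)\big)\mathbb 1\{|X_j-x|\le r_*\}.$$
On $\mathcal A$ the indicators all equal one. Therefore $\mathbb E\|v\|_2^2=B^2(k)+O(1/n)$.

Deleting $X_j$ changes $v$ by at most $C/k$, and only on the set
$$G_j=\{x:j\in\mathcal N_k(x),\ |X_j-x|\le r_*\}.$$
These sets satisfy $\mu(G_j)\le Ckt/n$ and $\sum_j\mathbb 1_{G_j}\le k$. For $Z=n/k+n\|v\|_2^2$, with $Z_j$ defined by deletion, we have
$$|Z-Z_j|\le\frac{Cn}k\int_{G_j}\big(|v|+1/k\big)\,d\mu.$$
By Cauchy–Schwarz, (20) applies with $A=Ct$. So $\|v\|_2^2-B^2(k)$ is admissible.

**Noise.** Condition on a design in $\mathcal A$ for which the two preceding estimates hold.

Let $M_{ij}=k^{-1}\mathbb 1\{j\in\mathcal N(i)\}$. This matrix has zero diagonal and $\|M\|_F^2=n/k$. Its row sums are one and its column sums are bounded by Stone's lemma, so $\|M\|_{\rm op}\le C$. We have
$$n\,\mathrm{CV}(k)-|\varepsilon|^2=|w|^2+2w^\top(M-I)\varepsilon+\varepsilon^\top(M^\top M-2M)\varepsilon.$$
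By the Gaussian tail bound and Hanson–Wright, this differs from $|w|^2+n\sigma^2/k$ by at most $C(\sqrt t\,|w|+\sqrt{nt/k}+t)$.

Similarly, define $H:\mathbb R^n\to L_2(\mu)$ by $Hz(x)=\sqrt n\,k^{-1}\sum_{j\in\mathcal N_k(x)}z_j$. Then
$$\mathrm{tr}(H^*H)=n/k,\qquad\|H\|_{\rm op}^2\le\frac nk\max_j\mu(G_j)\le Ct.$$
So $n\|f^k-f^*\|_2^2=\|\sqrt n\,v+H\varepsilon\|_2^2$ differs from $n\|v\|_2^2+n\sigma^2/k$ by at most $Ct(\sqrt n\,\|v\|_2+\sqrt{n/k}+t)$.

Both $n^{-1}|w|^2$ and $\|v\|_2^2$ are at most $C(\mathrm{MSE}(k)+\xi)$. Hence the two noise errors are admissible after division by $n$. ∎

*Proof of Theorem 3.* Work on the event of Lemma 9, and let $0<\eta\le1/15$. The errors in that lemma are at most $\eta\,\mathrm{MSE}(k)+C\xi/\eta$. By the definition of $\hat k$,
$$\mathrm{MSE}(\hat k)\le(1+3\eta)\,\mathrm{MSE}(j)+C\xi/\eta\qquad\text{for all }j\le\min(L\hat k,n-1).\tag{21}$$

Let $k'$ minimize the risk over $\{1,\dots,n-1\}$. The noiseless predictions with $n-1$ and $n$ neighbors differ by at most $C/n$, so $\mathrm{MSE}(k')\le\mathrm{MSE}_*+C/n$.

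If $k'\le L\hat k$, take $j=k'$ in (21). Otherwise take $j$ from Proposition 8 with $k=\hat k$, and absorb its last term using $(1+3\eta)\delta_L\le3/4$. In both cases,
$$\mathrm{MSE}(\hat k)\le(1+C\eta+CL^{-c})\,\mathrm{MSE}_*+C\xi/\eta.$$
Lemma 9 transfers this bound to $\|f^{\hat k}-f^*\|_2^2$. Finally choose $\eta=\min(1/15,\sqrt{\xi/\mathrm{MSE}_*})$. ∎

*Proof of the Corollary.* For non-constant $f^*$, there is $c_f>0$ with $K_2(f^*,h)\ge c_fh^2$ for all $h\le1$. By Theorem 1, $\mathrm{MSE}_*\ge c_f'n^{-4/(4+d)}$, so $\xi/\mathrm{MSE}_*\to0$. By the Borel–Cantelli lemma, the event of Lemma 9 holds for all large $n$, almost surely. Theorem 3 then bounds the upper limit of the ratio by one, and Lemma 9 bounds its lower limit by one. ∎

## G Proof of Theorem 4

In both cases $|f^*|\le1$, so Lemma 1 gives $\mathrm{MSE}(k)\asymp\mathbb E\beta(U_k)+1/k$. We use two consequences.

First, balls with the same center are nested, so $|P_pf^*-P_{p_*}f^*|\le2|p/p_*-1|$ for all $p,p_*\in(0,1]$. Together with Lemma 1, this gives
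$$\mathrm{MSE}(\lceil np_*\rceil)\le C\beta(p_*)+C/(np_*).\tag{22}$$

Second, suppose that $\beta(p)\le CAp^q$ for all $p$, and that $\beta(p)\ge cAp^q$ for $p\le p_1$, where $0<q\le4$. Then Lemma 1 gives
$$\mathrm{MSE}(k)\asymp A(k/n)^q+1/k\qquad\text{for }k\le np_1/8.\tag{23}$$

**Case (a).** Put $\delta=N^{-\alpha}/2$ and $\omega=2\pi N$. Within distance $p$ of an endpoint, $|(f^*)'|\le Cp$, and so $Q_pf^*=O(p^2)$.

For $p\le x\le1-p$, the ball about $x$ lies in $[0,1]$. Its radius satisfies $p/3\le r(x)\le p$ and $|r(x)-p/2|\le\delta p$. There we have $-Q_pf^*=b\,(f^*)'+O(p^2)$, and direct integration gives
$$b(x)=-\frac{2\delta}{p\omega^2}\,g\big(\omega r(x)\big)\sin(\omega x),\qquad g(t)=\sin t-t\cos t.$$

We have $|g(t)|\le t^3/3$ for $t\ge0$, and $g(t)\ge ct^3$ on $[0,\pi]$. Since $\delta\omega\to\infty$, the drift term dominates the $O(p^2)$ term in $L_2$ when $p\le1/(2N)$ and $N$ is large. Hence (23) holds with $A=N^{2-2\alpha}$, $q=4$ and $p_1=1/(2N)$.

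Let $k$ minimize the risk over $k\le n^{4/5}/16$. By (23), $k\asymp n^{4/5-\kappa}$ and $\mathrm{MSE}(k)\asymp n^{-4/5+\kappa}$. In particular, $k$ is a $cn^\kappa$-local minimum.

Now let $t_*\in(\pi,3\pi/2)$ be a zero of $g$, and put $p_*=2t_*/\omega$. At this scale $|\omega r(x)-t_*|\le C\delta$, so
$$|b(x)|\le C\delta^2/N\le CN^{-2}\qquad\text{on }[p_*,1-p_*].$$
Thus $\beta(p_*)\le CN^{-4}$, and (22) gives $\mathrm{MSE}_*\le Cn^{-4/5}$.

**Case (b).** For $p\le1/5$, each ball meets only the interval that contains its center. The function $Q_pf^*$ vanishes except at points of the middle interval at distance $z<5p/4$ from one of its endpoints. There its absolute value is $2(5p/4-z)$. Hence $\beta(p)\asymp p^3$ for $p\le1/5$, and (23) holds with $A=1$, $q=3$ and $p_1=1/5$.

A minimizer of the risk over $k\le n/40$ therefore has $k\asymp n^{3/4}$ and risk of order $n^{-3/4}$. It is a $cn^{1/4}$-local minimum.

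Take $p_*=2/5$. A ball centered in an outer interval covers exactly that interval. A ball centered at $x\in[-1/4,1/4]$ covers the middle interval, a length $1/4+x$ of the right interval, and a length $1/4-x$ of the left interval. The average of $f^*$ over it is $2x$. Thus $\beta(p_*)=0$, and (22) gives $\mathrm{MSE}_*\le C/n$. ∎
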